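\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{c_{\mathrm{Lip}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newcommand{\feature}[1]{\smallskip\textit{#1.}\quad}

\begin{document}
\title[The MLSGD Knapsack Problem]{The Knapsack Problem of Multilevel Stochastic Gradient Descent: Shortest Descent Paths and a Sharp Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how multilevel stochastic gradient descent should choose its step sizes and batches to minimize the error of the final control within a CPU-time budget $T$. We solve this knapsack problem as $T\to\infty$ for unconstrained linear-quadratic control, when level variances decay faster than costs grow. Memory is unlimited, the finest level is fixed during a run, and a schedule is chosen in advance for a ball of initial guesses. The optimal mean squared error is asymptotic to $\Lambda^2/T$, where $\Lambda$ is the length of the shortest gradient descent path in a norm built from the level variances and costs. The straight line, of length $\Lambda_0$, corresponds to a single optimal multilevel Monte Carlo estimate. For condition number $\kappa$, a constant step with harmonically growing batches gives $\Lambda^2\le(\frac14\log\kappa+2)\Lambda_0^2$, and some problems have $\Lambda^2\ge(\frac14\log\kappa-1)\Lambda_0^2$. The lower bound admits all real step sizes and, on a budget-dependent instance, all adaptive rules. For the objective gap, the constant $\frac14$ is attained in the limit of small cost factors by the periodic log-normal diffusion problem with Mat\'ern smoothness one, sampled exactly on a single level.
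\end{abstract}
\maketitle

\section{Introduction}

Controlling a partial differential equation (PDE) with uncertain data requires many samples of the state and the adjoint. When computing time is limited, these samples have to be shared among discretization levels and among optimization steps. For one expectation, the best split among levels is given by the classical multilevel Monte Carlo (MLMC) formula~\cite{giles}. In an optimization loop the split is less clear, since later steps damp the sampling error of earlier ones.

Baumgarten and Schneiderhan~\cite{bs} introduce the multilevel stochastic gradient descent (MLSGD) method and pose this task as a knapsack problem over step sizes and multilevel batches~\cite[Problem~6.1]{bs}, see also~\cite{b26}. They treat it by an adaptive policy which ties the sampling error to the current gradient norm, and they bound the error in terms of powers of the budget. We ask for the optimal value itself. How accurate can the best schedule be, what does it look like, and how much is lost against a single MLMC estimate?

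That multilevel optimization can match the MLMC cost exponent is well established~\cite{frikha,dmg,vbv,bs,pj}, and geometrically growing batches are a standard way to reach the Monte Carlo rate~\cite{pasupathy}. These results do not identify the optimal constant. Exact asymptotic variances are known for averaged iterations~\cite{polyak,dereich}, whereas MLSGD returns its last iterate.

On a single level, the last iterate for quadratic objectives has been studied in detail. Step decay loses a logarithmic factor against averaging~\cite{ge}. The schedule of Pan, Ye and Zhang~\cite{pan} loses at most $\mathcal O(\log\kappa)$, but their logarithmic lower bound concerns step decay only. For given step sizes, the best batches follow a square-root rule~\cite{wang,chen}, and joint schedules in a power-law model are derived in~\cite{bordelon}. The Cauchy--Schwarz argument behind that rule also yields lower bounds for long steps~\cite{long}, and we use it as well. Shen and Li~\cite{shen} find minimax values of adaptive averaging and batching for prescribed step sizes, including a logarithm caused by sharing samples among time scales. Finally, Gupta, Balakrishnan and Ramdas~\cite{gbr} show that gradient descent paths on quadratics have worst-case length of order $\sqrt{\log\kappa}$, for steps bounded by the inverse Lipschitz constant and without a sharp constant.

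We have not found the optimum over both step sizes and batches, or a matching lower bound for all step sizes, in this literature. In the setting of Section~\ref{sec:setting}, which has no control or memory constraints and one finest level per run, we obtain the following.

\feature{Value and solution of the knapsack problem}
Theorem~\ref{thm:value} shows that the optimal mean squared error is asymptotic to $\Lambda^2/T$, with $\Lambda$ the length of a shortest gradient descent path. Asymptotically optimal schedules traverse nearly shortest paths in reverse order and spend the budget in proportion to arc length. They need $\mathcal O(\log T)$ steps.

\feature{A sharp overhead}
The ratio $\Lambda^2/\Lambda_0^2$ compares MLSGD with one optimal MLMC estimate. By Theorems~\ref{thm:harmonic} and~\ref{thm:lower}, its worst-case value lies between $\frac14\log\kappa-1$ and $\frac14\log\kappa+2$. The upper bound uses a constant step and harmonically growing batches, whereas geometric growth can lose a factor of nearly $\kappa/4$. The lower bound rests on an inequality for log-concave functions, which covers long and negative steps.

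\feature{The model problem is a worst case}
Theorem~\ref{thm:matern} treats the diffusion problem of~\cite{bs}, with its target and its Mat\'ern smoothness $\nu=1$, but with periodic boundary conditions and exact single-level samples. For the objective gap, the overhead is $(\frac14+o(1))\log\kappa$ as the cost factor tends to zero.

\section{Assumptions and Notations}\label{sec:setting}

Let $W$ be a real separable Hilbert space. We write $\norm\cdot$ for its norm and for the operator norm, and $\norm\cdot_2$ for the norm of $\mathrm L^2(\Omega,W)$. The symbol $\log$ denotes the natural logarithm.

\subsection{Optimization Problem}

Let $S=\mathcal G[\omega]^{-1}$ be the random solution operator of a linear system, acting on $W$ with $\EE\norm S^4<\infty$.

\begin{problem}[Optimal Control under Uncertainty]\label{prob:ocp}
Given a target $d\in W$ and a cost factor $\lambda>0$, minimize $J(z)=\frac12\EE\norm{Sz-d}^2+\frac\lambda2\norm z^2$ over $z\in W$.
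\end{problem}

The Hessian is $H=\lambda I+\EE[S^*S]$ and the solution is $z^*=H^{-1}\EE[S^*d]$. We fix bounds $0<\mu I\le H\le\cL I$ with $\kappa:=\cL/\mu\ge2$. Errors are measured by $\norm{B(z-z^*)}^2$ with $B=H^s$ and a fixed $s\in\{0,\frac12,1\}$. These choices give the squared control error, twice the objective gap, and the squared gradient norm.

\subsection{Approximation}

Let $S_\ell$ approximate $S$ on level $\ell$, with $\EE\norm{S_\ell}^4<\infty$ and $S_{-1}=0$. One sample of the adjoint level difference
\[
p_\ell(z)=S_\ell^*(d-S_\ell z)-S_{\ell-1}^*(d-S_{\ell-1}z)
\]
costs $C_\ell>0$. We write $H_L$ and $z_L^*$ for the Hessian and the solution with $S_L$ in place of $S$.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[(F)] The hierarchy is finite, $S_L=S$, and all levels $0,\dots,L$ are used.
\item[(I)] The hierarchy is infinite, $z_L^*\ne z^*$ for every $L$, and for some $\beta>\gamma>0$
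\[
(\EE\norm{S_\ell-S}^4)^{1/4}\lesssim2^{-\beta\ell/2},\qquad C_\ell\lesssim2^{\gamma\ell}.
\]
\end{enumerate}
\end{assumption}

In case (F) the two bounds hold for any $\beta>\gamma>0$. The noise $\xi_\ell(z):=p_\ell(z)-\EE p_\ell(z)$ is affine in $z$, and H\"older's inequality gives
\begin{equation}\label{eq:rates}
\begin{gathered}
\norm{\xi_\ell(z)}_2\lesssim2^{-\beta\ell/2}(1+\norm z),\qquad
\norm{\xi_\ell(z)-\xi_\ell(z')}_2\lesssim2^{-\beta\ell/2}\norm{z-z'},\\
\norm{H_L-H}+\norm{z_L^*-z^*}\lesssim2^{-\beta L/2}.
\end{gathered}
\end{equation}
No almost sure bound on $S$ is assumed. We abbreviate $\xi_\ell:=\xi_\ell(z^*)$ and suppose that these do not all vanish.

\subsection{Knapsack Problem}

A \emph{schedule} consists of deterministic numbers $K$ and $L$, step sizes $t_k\in\RR$ and integers $M_{k,\ell}\ge1$ for $0\le k<K$, $0\le\ell\le L$. With independent samples $p_\ell^{(m,k)}$ of $p_\ell$, the MLSGD iteration~\cite[Algorithm~2]{bs} reads
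\[
z^{(k+1)}=z^{(k)}-t_k\Big(\lambda z^{(k)}-\sum_{\ell=0}^L\frac1{M_{k,\ell}}\sum_{m=1}^{M_{k,\ell}}p_\ell^{(m,k)}(z^{(k)})\Big).
\]

\begin{problem}[MLSGD Knapsack]\label{prob:knapsack}
Given a radius $R>0$ and a budget $T$, find the infimum $\mathcal E(T)$ of
\[
\err:=\sup_{\norm{z^{(0)}-z^*}\le R}\EE\norm{B(z^{(K)}-z^*)}^2
\]
over all schedules with cost $\sum_{k,\ell}M_{k,\ell}C_\ell\le T$.
\end{problem}

The schedule may depend on the problem. The supremum only keeps it from exploiting one particular initial error. Compared with~\cite[Problem~6.1]{bs}, we omit the projection and the memory constraint, and $L$ does not change during a run.

\section{Optimal Schedules}

It is convenient to count steps from the end. Put $\tau_j=t_{K-1-j}$ and
\[
P_j(x)=\prod_{i<j}(1-\tau_ix),\qquad
\eta_k=\sum_{\ell=0}^L\frac1{M_{k,\ell}}\sum_{m=1}^{M_{k,\ell}}\xi_\ell^{(m,k)}(z^{(k)}).
\]
The iteration is $z^{(k+1)}-z_L^*=(I-t_kH_L)(z^{(k)}-z_L^*)+t_k\eta_k$, and hence
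\begin{equation}\label{eq:unroll}
z^{(K)}-z_L^*=P_K(H_L)(z^{(0)}-z_L^*)+\sum_{j<K}\tau_jP_j(H_L)\eta_{K-1-j}.
\end{equation}
The $\eta_k$ are martingale differences and the levels are sampled independently. Therefore the variance of $Bz^{(K)}$ equals
\begin{equation}\label{eq:var}
\sum_{j<K}\sum_{\ell\le L}\frac{\tau_j^2}{M_{K-1-j,\ell}}\,\norm{BP_j(H_L)\,\xi_\ell(z^{(K-1-j)})}_2^2,
\end{equation}
where $\xi_\ell(\cdot)$ is independent of its argument.

For bounded operators $A$ on $W$ we define the seminorm
\[
\tn A:=\sum_\ell\sqrt{C_\ell}\,\norm{BA\xi_\ell}_2\lesssim\norm A .
\]
We call a real sequence $(\tau_j)_{j\ge0}$ \emph{admissible} if $\tau_j=1/\cL$ for all large $j$, and set
\begin{equation}\label{eq:Lambda}
\Lambda:=\inf_{\tau\text{ admissible}}\ \sum_{j\ge0}|\tau_j|\,\tn{P_j(H)},\qquad \Lambda_0:=\tn{H^{-1}} .
\end{equation}
The operators $X_j=H^{-1}P_j(H)$ satisfy $X_{j+1}=X_j-\tau_jHX_j$. They form a gradient descent path from $H^{-1}$ to $0$ with increments $-\tau_jP_j(H)$. Thus $\Lambda$ is the length of the shortest such path, $\Lambda_0$ is the distance between its ends, and $\Lambda\ge\Lambda_0$.

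With $V_\ell:=\norm{BH^{-1}\xi_\ell}_2^2$ we have $\Lambda_0=\sum_\ell\sqrt{C_\ell V_\ell}$. So $\Lambda_0^2/T$ is the optimal MLMC variance~\cite{giles} for estimating the Newton correction $BH^{-1}\nabla J(z^*)$ at cost $T$. On a single level it is the asymptotic variance of averaged stochastic approximation~\cite{polyak}.

\subsection{Algorithm}\label{sec:alg}

The inputs are an admissible sequence $\tau$, budget shares $w_{j,\ell}\ge0$ with $\sum_{j,\ell}w_{j,\ell}\le1$, and $\varepsilon>0$. Fix $\rho\in(1-1/\kappa,1)$ and $a_\ell\propto2^{-(\beta-\gamma)\ell/2}$ with $\sum_\ell a_\ell=1$. For $j=K-1-k$ we run MLSGD with
\begin{equation}\label{eq:schedule}
K=\Big\lceil\frac{3\log T}{4\log(1/\rho)}\Big\rceil,\qquad t_k=\tau_j,\qquad
M_{k,\ell}=\Big\lceil\frac{T}{C_\ell}\big(w_{j,\ell}+\varepsilon(1-\rho)\rho^ja_\ell\big)\Big\rceil ,
\end{equation}
and in case (I) with $L=\lceil2\log_2T/(\beta+\gamma)\rceil$. The term with $\varepsilon$ keeps every batch large enough to control the dependence of the noise on the iterate.

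\subsection{Analysis}

\begin{lemma}\label{lem:attain}
As $T\to\infty$, the schedule~\eqref{eq:schedule} costs at most $(1+\varepsilon+o(1))T$ and satisfies, with $0/0:=0$,
\[
\limsup_{T\to\infty}T\cdot\err\le\Phi:=\sum_{j,\ell}\frac{\tau_j^2\,C_\ell\,\norm{BP_j(H)\xi_\ell}_2^2}{w_{j,\ell}} .
\]
In particular, $\limsup_{T\to\infty}T\mathcal E(T)\le\Phi$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $T$, $k$, $\ell$ or $z^{(0)}$. Rounding costs at most $K\sum_{\ell\le L}C_\ell\lesssim T^{2\gamma/(\beta+\gamma)}\log T=o(T)$.

For large $T$ we have $\norm{I-H_L/\cL}\le\rho$. Only a bounded number of steps differ from $1/\cL$, so a product of $n$ consecutive factors $I-t_kH_L$ has norm $\lesssim\rho^n$. The squared bias is therefore $\lesssim\rho^{2K}+\norm{z_L^*-z^*}^2=o(1/T)$.

Let $\delta_k=\norm{z^{(k)}-z_L^*}_2^2$. By~\eqref{eq:rates}, $2^{-\beta\ell}C_\ell\lesssim a_\ell^2$ and $\rho^K\gtrsim T^{-3/4}$,
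\[
\norm{\eta_k}_2^2\lesssim(1+\delta_k)\sum_{\ell\le L}\frac{2^{-\beta\ell}}{M_{k,\ell}}\lesssim(1+\delta_k)\,T^{-1/4}.
\]
Unrolling the first $k$ steps gives $\delta_k\lesssim\rho^{2k}+T^{-1/4}(1+\max_{i<k}\delta_i)$. For large $T$, induction bounds all $\delta_k$, and then $\delta_k\lesssim\rho^{2k}+T^{-1/4}$.

Now multiply~\eqref{eq:var} by $T$. The term with index $(j,\ell)$ is $\lesssim\rho^{2j}a_\ell^2/(\rho^ja_\ell)=\rho^ja_\ell$, which is summable. For fixed $j$ we have $z^{(K-1-j)}\to z^*$ in mean square, uniformly in $z^{(0)}$. So the upper limit of this term is at most the corresponding term of $\Phi$, and the reverse Fatou lemma proves the bound. The last claim follows by rescaling $T$ and letting $\varepsilon\to0$.
\end{proof}

\begin{theorem}[Value of the Knapsack Problem]\label{thm:value}
Under Assumption~\ref{ass}, for every $R>0$,
\[
\lim_{T\to\infty}T\,\mathcal E(T)=\Lambda^2 .
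\]
The limit is approached by the schedules~\eqref{eq:schedule} with $\varepsilon$ small, $\tau$ nearly optimal in~\eqref{eq:Lambda}, and shares of total mass one satisfying
\begin{equation}\label{eq:shares}
w_{j,\ell}\propto|\tau_j|\sqrt{C_\ell}\,\norm{BP_j(H)\xi_\ell}_2 .
\end{equation}
\end{theorem}

\begin{proof}
For the shares~\eqref{eq:shares}, $\Phi$ is the squared length of the path of $\tau$. Lemma~\ref{lem:attain} thus gives the upper bound. For the lower bound, take feasible schedules along a sequence $T\to\infty$ with $T\cdot\err\le\Gamma^2$. We show $\Lambda\le\Gamma$ in three steps.

\textit{(i) The level.} Compare the means in~\eqref{eq:unroll} for $z^{(0)}=z^*\pm Rv$ with $\norm v=1$. This gives $R\norm{BP_K(H_L)}\le\Gamma/\sqrt T$, so $\norm{P_K(H_L)}\to0$. The mean for $z^{(0)}=z^*$ gives $(I-P_K(H_L))(z_L^*-z^*)\to0$. Hence $z_L^*\to z^*$, which in case (I) forces $L\to\infty$.

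Define $\tn\cdot_L$ like $\tn\cdot$, but with $\xi_\ell(z_L^*)$ and $\ell\le L$. By~\eqref{eq:rates},
\begin{equation}\label{eq:normconv}
\norm{H_L-H}\to0,\qquad\big|\tn A_L-\tn A\big|\le o(1)\norm A .
\end{equation}

\textit{(ii) The batches.} For large $T$ the initial guess $z^{(0)}=z_L^*$ is allowed. Then $\EE z^{(k)}=z_L^*$ for all $k$. Since $\xi_\ell$ is affine, Jensen's inequality in~\eqref{eq:var} gives
\begin{equation}\label{eq:jensen}
\err\ge\sum_{j<K}\sum_{\ell\le L}\frac{\tau_j^2}{M_{K-1-j,\ell}}\norm{BP_j(H_L)\xi_\ell(z_L^*)}_2^2 .
\end{equation}
The Cauchy--Schwarz inequality and the budget constraint yield
\begin{equation}\label{eq:lengthL}
\sum_{j<K}|\tau_j|\,\tn{P_j(H_L)}_L\le\Gamma .
\end{equation}

\textit{(iii) The limit.} Long steps make $P_j$ sensitive to its argument, so we truncate the path before replacing $H_L$ by $H$. Fix $D>0$. We claim that there is an index $n\le K$ with
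\[
\sum_{j<n}|\tau_j|\le D\qquad\text{and}\qquad\tn{P_n(H_L)}_L\le\Gamma/D+o(1).
\]
If $\sum_{j<K}|\tau_j|\le D$, take $n=K$ and use (i). Otherwise let $n'$ be the first index with $\sum_{j\le n'}|\tau_j|>D$. By~\eqref{eq:lengthL}, some $n\le n'$ has $\tn{P_n(H_L)}_L\le\Gamma/D$.

Let $c$ bound $\norm H$ and all $\norm{H_L}$. For $j\le n$ we have $\norm{P_j(H)}\le e^{cD}$ and $\norm{P_j(H_L)-P_j(H)}\le De^{cD}\norm{H_L-H}$. By~\eqref{eq:normconv}, $\tn{P_j(H)}=\tn{P_j(H_L)}_L+o(1)$ uniformly in $j\le n$.

Continue $\tau_0,\dots,\tau_{n-1}$ with the constant step $1/\cL$. As $B$ commutes with $H$, this adds a length of at most
\[
\cL^{-1}\sum_{i\ge0}(1-1/\kappa)^i\tn{P_n(H)}=\tn{P_n(H)}/\mu .
\]
Thus $\Lambda\le\Gamma+\Gamma/(\mu D)+o(1)$. Let $T\to\infty$ and then $D\to\infty$.
\end{proof}

\section{Harmonic Batches}

The shares~\eqref{eq:shares} require spectral information on the noise. We now give a profile in time that depends only on $\kappa$. With $N_\kappa=\lceil\kappa\rceil$, let
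\begin{equation}\label{eq:u}
u_j=\frac1{4j+1}\quad(j<N_\kappa),\qquad u_j=\frac{2\,(1-1/\kappa)^{j-N_\kappa}}{4N_\kappa+1}\quad(j\ge N_\kappa).
\end{equation}
In forward time, the batches first grow geometrically. In the last $N_\kappa$ steps they are roughly inversely proportional to the number of remaining steps.

\subsection{Analysis}

\begin{lemma}\label{lem:harmonic}
We have $U:=\sum_ju_j\le\frac14\log\kappa+2$, and
\[
\sum_{j\ge0}\frac{x^2(1-x)^{2j}}{u_j}\le1\qquad\text{for all }x\in[1/\kappa,1].
\]
\end{lemma}

\begin{proof}
The terms with $j<N_\kappa$ contribute at most $1+\frac14(1+\log\kappa)$ to $U$. The others contribute $2\kappa/(4N_\kappa+1)\le\frac12$.

Put $q=(1-x)^2$. Then $q/(1-1/\kappa)\le1-x$ and $1-q\le2x$, so
\[
\sum_{j\ge N_\kappa}\frac{q^j}{u_j}\le\frac{(4N_\kappa+1)q^{N_\kappa}}{2x}\le\sum_{j\ge N_\kappa}(4j+1)q^j .
\]
It remains to note that
\[
x^2\sum_{j\ge0}(4j+1)q^j=\frac{1+3(1-x)^2}{(2-x)^2}=1-\frac{2x(1-x)}{(2-x)^2}\le1 .\qedhere
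\]
\end{proof}

\begin{theorem}[Overhead of Harmonic Batches]\label{thm:harmonic}
Under Assumption~\ref{ass}, the schedule~\eqref{eq:schedule} with
\[
\tau_j=\frac1{\cL},\qquad w_{j,\ell}=\frac{u_j}{U}\cdot\frac{\sqrt{C_\ell V_\ell}}{\Lambda_0}
\]
satisfies $\limsup_{T\to\infty}T\cdot\err\le(\frac14\log\kappa+2)\Lambda_0^2$. In particular,
\[
\Lambda_0^2\le\Lambda^2\le\big(\tfrac14\log\kappa+2\big)\Lambda_0^2 .
\]
\end{theorem}

\begin{proof}
With $X=H/\cL$ we have $\tau_jBP_j(H)\xi_\ell=X(I-X)^jBH^{-1}\xi_\ell$. The spectral theorem and Lemma~\ref{lem:harmonic} give $\sum_j\tau_j^2\norm{BP_j(H)\xi_\ell}_2^2/u_j\le V_\ell$. Hence $\Phi\le U\Lambda_0\sum_\ell\sqrt{C_\ell V_\ell}=U\Lambda_0^2$. Apply Lemma~\ref{lem:attain} and Theorem~\ref{thm:value}.
\end{proof}

\subsection{Properties and Discussion}

For the gradient norm, $s=1$, the $V_\ell$ are the variances of the adjoint level differences at the solution. The split among levels is then the one used in~\cite{bs}, and only the profile in time is new.

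\feature{Geometric batches}
Keeping the sampling error proportional to a linearly decaying error, as in~\cite[Theorem~5.2]{bs}, leads to geometric growth. This can be far from optimal. Take one level with $C_0=1$, a fixed step $t$, a fixed $\vartheta\in(0,1)$, and $M_{K-1-j,0}=\lceil T(1-\vartheta)\vartheta^j\rceil$ with $K\to\infty$. Suppose $\xi_0$ lies in the sum of eigenspaces for $\mu$ and $\cL$, the latter carrying a share $\theta\in(0,1)$ of $\Lambda_0^2$.

By~\eqref{eq:jensen} and Fatou's lemma, $\liminf T\cdot\err$ is infinite for $t\ne0$ unless $\vartheta>(1-t\mu)^2$ and $\vartheta>(1-t\cL)^2$. In that case $1-\vartheta\le2t\mu$, and
\[
\liminf_{T\to\infty}T\cdot\err\ge\frac{\theta\Lambda_0^2\,t^2\cL^2}{(1-\vartheta)\big(1-(1-t\cL)^2/\vartheta\big)}\ge\frac{\theta\Lambda_0^2\,t^2\cL^2}{2t\mu\cdot2t\cL}=\frac{\theta\kappa}4\,\Lambda_0^2 .
\]

\feature{Separated levels}
The logarithm need not occur. Suppose each $\xi_\ell$ takes values in the spectral subspace of $H$ for an interval $[\mu_\ell,\kappa'\mu_\ell]$. The constant step then gives $\Lambda\le\sum_\ell\sqrt{C_\ell}\norm{B\xi_\ell}_2/\mu_\ell\le\kappa'\Lambda_0$, however large $\kappa$ is. Here it matters that~\eqref{eq:shares} gives each level its own profile in time.

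\section{Lower Bounds}

To bound $\Lambda$ from below, we have to exclude shortcuts by long steps, for which $P_j$ may oscillate and grow. We keep only the part of $P_j^2$ before its first positive zero. This part is log-concave, and its integral cannot decrease quickly.

\begin{lemma}\label{lem:key}
Let $F\colon[0,\infty)\to[0,1]$ be log-concave and compactly supported, with $F(0)=1$. Let $I_0=\int F\,dx>0$ and $I_1=\int xF\,dx$. Then, for every $\tau\ge0$,
\[
\int_0^\infty(1-\tau x)_+^2F(x)\,dx\ge I_0\exp\big(-2\tau\sqrt{I_1}\big).
\]
\end{lemma}

\begin{proof}
Replacing $F$ by $F(I_0\,\cdot)$ and $\tau$ by $\tau I_0$, we may assume $I_0=1$. Let $G(x)=\int_x^\infty F$. Log-concavity gives $F(x+x')\le F(x)F(x')$. Hence $G\le F=-G'$ almost everywhere, and so $G(x)\le e^{-x}$. In particular $m:=I_1=\int G\in(0,1)$. Define $a$ by $1-e^{-a}=m$.

The function $\psi(x)=2\tau(1-\tau x)_+$ is nonincreasing, $0\le G\le e^{-x}$, and $\int G=\int_0^ae^{-x}dx$. Integration by parts therefore gives
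\[
\int_0^\infty(1-\tau x)_+^2F\,dx=1-\int_0^\infty\psi G\,dx\ge1-\int_0^a\psi e^{-x}dx .
\]
We show that the right side is at least $e^{-2\tau\sqrt m}$. If $a>1/\tau$, lowering $a$ to $1/\tau$ leaves the right side unchanged and increases $e^{-2\tau\sqrt m}$. So assume $a\tau\le1$. The right side then equals
\[
g(\tau)=1-2\tau m+2\tau^2n,\qquad n=\int_0^axe^{-x}dx=m-ae^{-a}.
\]
Regard $g$ as a polynomial, with $a$ fixed. We have $g(0)=1$ and
\[
\frac{d}{d\tau}\big(g\,e^{2\tau\sqrt m}\big)=2e^{2\tau\sqrt m}\Big(\sqrt m-m+2\tau(n-m^{3/2})+2\tau^2n\sqrt m\Big).
\]
One quarter of the discriminant of the bracket is
\[
n^2-2mn+m^3=(m-n)^2-m^2(1-m)=e^{-2a}\big(a^2-4\sinh^2(a/2)\big)\le0 .
\]
So the derivative is nonnegative, and $g(\tau)\ge e^{-2\tau\sqrt m}$.
\end{proof}

For real steps $\tau_j$ and $b>0$, put $\tau_j^+=\max\{\tau_j,0\}$ and
\begin{equation}\label{eq:F}
F_j(x)=\mathbf 1_{[0,b]}(x)\prod_{i<j}(1-\tau_i^+x)_+^2 .
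\end{equation}
On $[0,\infty)$, each $F_j$ is log-concave and nonincreasing, with $F_j(0)=1$ and $F_j\le P_j^2$.

\begin{lemma}\label{lem:length}
Let $0<2x_*\le a<b$ and $|P_n(x_*)|\le\frac12$. Then
\[
\sum_{j<n}|\tau_j|\Big(\int_a^bxF_j(x)\,dx\Big)^{1/2}\ge\frac12\log\frac ba-\frac12 .
\]
\end{lemma}

\begin{proof}
Since $F_n(x_*)\le\frac14$, log-concavity gives $F_n(x)\le4^{-x/x_*}$ for $x\ge x_*$. Thus $\int F_n\le2x_*\le a$, while $\int F_0=b$. Stop at the first index where the integral is at most $a$, and shorten the last step until it equals $a$. This can only decrease the sum, so we may assume $\int F_n=a$.

Applying Lemma~\ref{lem:key} in every step gives
\[
\sum_{j<n}\tau_j^+\Big(\int_0^bxF_j\,dx\Big)^{1/2}\ge\frac12\log\frac ba .
\]
Removing $[0,a]$ from the integrals lowers each square root by at most $a/\sqrt2$. Finally, $F_n(x)\le\exp(-2x\sum_{j<n}\tau_j^+)$ implies $a\sum_{j<n}\tau_j^+\le\frac12$. The total loss is therefore less than $\frac12$.
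\end{proof}

\begin{theorem}[Sharpness of the Overhead]\label{thm:lower}
Let $\kappa\ge2$, $s\in\{0,\frac12,1\}$ and $R>0$.
\begin{enumerate}
\item[(i)] There is a finite-dimensional instance of Problem~\ref{prob:ocp}, with one level and $C_0=1$, such that $I\le H\le\kappa I$ and $\Lambda^2\ge(\frac14\log\kappa-1)\Lambda_0^2$.
\item[(ii)] For every $T\ge(\log\kappa)^2/R^2$ there are such an instance and an initial guess with $\norm{z^{(0)}-z^*}=R$ for which every run using at most $T$ samples satisfies
\[
T\,\EE\norm{B(z^{(K)}-z^*)}^2\ge\big(\tfrac14\log\kappa-1\big)\Lambda_0^2 .
\]
Here $K$, the real step sizes and the batch sizes may depend on the samples in any way, with each batch taking the next unused samples.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\log\kappa>4$. Let $r=\kappa^{1/n}$, $x_i=r^i$ for $0\le i<n$, and $v=(r^2-1)/2$. Then $nv\to\log\kappa$ as $n\to\infty$. With $\Gamma:=\frac12(\log\kappa-1.7)$, we can therefore fix $n$ such that
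\begin{equation}\label{eq:slack}
\Gamma^2>\big(\tfrac14\log\kappa-1\big)\,nv .
\end{equation}

Take $W=\RR^n\otimes\RR^N$, $\lambda=\frac12$ and $A=\operatorname{diag}(\sqrt{x_i-\lambda})\otimes I$. Let $O$ be a uniformly random cyclic shift of $\RR^N$, multiplied by an independent random sign. Put $S=(I\otimes O)A$ and
\[
d=\sum_id_i\,e_i\otimes e_0,\qquad x_i^{2s}(x_i-\lambda)d_i^2=vx_i^2 .
\]
Then $H=\operatorname{diag}(x_i)\otimes I$, $z^*=0$, and $\xi_0(z)=A(I\otimes O^*)d$ for all $z$. Moreover $\Lambda_0^2=nv$. With $b=\kappa$ in~\eqref{eq:F}, monotonicity of $F_j$ gives
\[
\tn{P_j(H)}^2=\sum_{i<n}vx_i^2P_j(x_i)^2\ge\sum_{i<n}\int_{x_i}^{rx_i}xF_j\,dx=\int_1^\kappa xF_j\,dx .
\]
Lemma~\ref{lem:length} with $x_*=1$ and $a=2$ shows that
\begin{equation}\label{eq:implication}
|P_K(1)|\le\tfrac12\quad\Longrightarrow\quad\sum_{j<K}|\tau_j|\,\tn{P_j(H)}\ge\Gamma .
\end{equation}

\textit{(i)} Every admissible sequence has $P_K(1)\to0$. So $\Lambda\ge\Gamma$, and~\eqref{eq:slack} applies. Here $N=1$ suffices.

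\textit{(ii)} As in~\cite{shen}, many noise directions are used to make feedback useless. Let $z^{(0)}=R\,e_0\otimes e_0$. With probability at least $1-T^2/N$, the first $\lfloor T\rfloor$ shifts are nonzero and pairwise distinct. On this event the initial error and all noise samples lie in mutually orthogonal invariant subspaces of $H$. The identity~\eqref{eq:unroll} holds pathwise. Whatever steps and batches were chosen, it gives
\[
\norm{Bz^{(K)}}^2=R^2P_K(1)^2+\sum_{j<K}\frac{\tau_j^2\,\tn{P_j(H)}^2}{M_{K-1-j,0}} .
\]
If $|P_K(1)|>\frac12$, this is at least $R^2/4\ge\Gamma^2/T$. Otherwise it is at least $\Gamma^2/T$ by~\eqref{eq:implication} and the Cauchy--Schwarz inequality. Since~\eqref{eq:slack} is strict, a large $N$ proves the claim.
\end{proof}

\begin{remark}
Part (i) holds for every finite number of levels with prescribed $C_\ell,V_\ell>0$. Take the direct sum of $L+1$ copies of the instance with $N=1$, and let $S_\ell$ apply the random sign to the copies $0,\dots,\ell$ only. Then $\xi_\ell$ is the noise of copy $\ell$, and its size is set by scaling the target there. The seminorm of every function of $H$ is a fixed multiple of its single-level value, so $\Lambda/\Lambda_0$ is unchanged.
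\end{remark}

The same two lemmas determine the leading constant in the bounds of~\cite{gbr} and extend the lower bound to all step sizes.

\begin{corollary}
On a quadratic with $\mu I\le H\le\cL I$, the squared path length of gradient descent with step $1/\cL$ is at most $\frac14\log\kappa+2$ times the squared initial distance to the minimizer. For some such quadratic and initial point, this ratio is at least $\frac14\log\kappa-1$ for every sequence of real steps that converges to the minimizer.
\end{corollary}

\begin{proof}
For the first claim, use the Cauchy--Schwarz inequality with the weights $u_j$ and Lemma~\ref{lem:harmonic}. For the second, take $H=\operatorname{diag}(x_i)$ and the initial error $(\sqrt v,\dots,\sqrt v)$, and apply~\eqref{eq:implication} and~\eqref{eq:slack}.
\end{proof}

\section{Example PDE}

The instance of Theorem~\ref{thm:lower} spreads its noise evenly over $\log\kappa$ scales of the spectrum. We now show that a diffusion problem does this by itself.

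Let $W$ be the space of mean-zero functions in $\mathrm L^2(\RR^2/\mathbb Z^2)$, and let $Sf\in W$ solve
\[
-\operatorname{div}(e^y\nabla Sf)=f .
\]
The operator $S$ is self-adjoint. We use the Fourier basis $e_k=e^{ik\cdot x}$, $k\in2\pi\mathbb Z^2$. The field $y$ is centered, stationary and Gaussian, with the periodized Mat\'ern covariance of smoothness one:
\[
c_k:=\EE|\hat y_k|^2=4\pi\sigma^2\varkappa^2(\varkappa^2+|k|^2)^{-2},\qquad\sigma,\varkappa>0 .
\]
As in~\cite{bs}, the target is $d=\sin(2\pi x_1)\sin(2\pi x_2)$. We take one level with $S_0=S$ and $C_0=1$, and set $s=\frac12$, $\mu=\lambda$, $\cL=\norm H$.

The operators $\EE S$ and $\EE S^2$ commute with translations and with coordinate reflections. Therefore $He_k=(\lambda+m_k)e_k$ with $m_k=\EE\norm{Se_k}^2>0$, and
\[
z^*=\theta_\lambda d,\qquad\theta_\lambda=\frac{\EE\sprod{Sd,d}}{\lambda\norm d^2+\EE\norm{Sd}^2}.
\]
The adjoint at the solution is $q=S(d-\theta_\lambda Sd)$, and $\xi:=\xi_0=q-\lambda\theta_\lambda d$. Put
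\[
m_\infty=\EE e^{-2y(0)},\qquad\Theta_\lambda=\sigma^2\varkappa^2\,\EE\norm{\nabla q}^2 .
\]
As $\lambda\to0$, we have $\theta_\lambda\to\theta_0>0$ and $\Theta_\lambda\to\Theta$. The limit $\Theta$ is positive. Otherwise $Sd=d/\theta_0$ almost surely, which is impossible because $S$ is $e^{-\hat y_0}$ times an operator independent of $\hat y_0$.

\begin{lemma}\label{lem:spectrum}
We have $|k|^4m_k\to m_\infty$ as $|k|\to\infty$. For fixed $r>1$ and $Q\to\infty$,
\[
\sum_{Q<|k|\le rQ}|k|^4\,\EE|\hat\xi_k|^2\to\Theta_\lambda\log r\qquad\text{uniformly in }\lambda\in(0,1].
\]
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ hides a random factor that does not depend on the functions $f$ and $V$. Each of its moments is bounded uniformly in $\lambda,k,h,N,Q$.

\textit{(i) Regularity.} Let $y_N$ be the Fourier truncation of $y$ to $|k|\le N$, and let $S^N$ be the corresponding solution operator. For $\alpha'<1$ and $p<\infty$, the $\mathrm L^p(\Omega,W^{\alpha',p})$ norm of $y-y_N$ is at most a constant times
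\[
\Big(\sum_{|k|>N}|k|^{2\alpha'}c_k\Big)^{1/2}=\mathcal O(N^{\alpha'-1}).
\]
By Sobolev embedding, $\norm{y-y_N}_\infty\lesssim N^{-1/2}$, and $y_N\to y$ in $\mathrm L^p(\Omega,C^\alpha)$ for every $\alpha<1$. By Fernique's theorem, $e^{\pm y}$ have $C^\alpha$ norms $\lesssim1$. The same holds for $e^{\pm y_N}$ by Jensen's inequality, since $y_N$ is a conditional expectation of $y$. Compare~\cite{cst} for such bounds.

Let $a=e^y$ and $u=Sf$, and denote translation by $h$ with a subscript. Then
\[
-\operatorname{div}(a\nabla(u_h-u))=f_h-f+\operatorname{div}((a_h-a)\nabla u_h).
\]
The energy estimate gives $\norm{\nabla(u_h-u)}\lesssim|h|^{3/4}\norm f$, and likewise for $S^N$. It also gives $\norm{\nabla(S-S^N)f}\lesssim N^{-1/2}\norm f$. By interpolation,
\begin{equation}\label{eq:reg}
\begin{gathered}
\norm{\nabla Sf}_{H^{1/2}}+\norm{\nabla S^Nf}_{H^{1/2}}\lesssim\norm f,\\
\norm{\nabla(S-S^N)f}_{H^{1/4}}\lesssim N^{-1/4}\norm f .
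\end{gathered}
\end{equation}
For $0<\delta\le\frac12$ there is a constant $c$ with
\begin{equation}\label{eq:product}
\norm{\nabla y\cdot V}_{H^{-\delta}}\le c\,\norm y_{C^{1-\delta/2}}\norm V_{H^\delta}.
\end{equation}
Indeed, the Cauchy--Schwarz inequality for differences bounds the $B^\delta_{1,\infty}$ norm of $V\varphi$ by a multiple of $\norm V_{H^\delta}\norm\varphi_{H^\delta}$, and this space pairs with $\nabla y\in B^{-\delta/2}_{\infty,\infty}$.

The identity
\begin{equation}\label{eq:laplace}
-\Delta Sf=e^{-y}f+\nabla y\cdot\nabla Sf
\end{equation}
is the product rule for the smooth field $y_N$. By~\eqref{eq:reg} and~\eqref{eq:product} it passes to the limit along a subsequence, almost surely for all $f\in W$.

\textit{(ii) The Hessian.} Testing~\eqref{eq:laplace} with $e_k$ gives
\[
|k|^2\sprod{Se_k,f}=\sprod{e^{-y}e_k,f}+\sprod{e_k\nabla y,\nabla Sf}.
\]
With $\Pi_W$ the projection onto $W$, it follows from~\eqref{eq:reg} that
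\[
\norm{\,|k|^2Se_k-\Pi_W(e^{-y}e_k)}\lesssim\norm{e_k\nabla y}_{H^{-1/2}} .
\]
The norm on the right has second moment $\sum_n|n|^2c_n(1+|n+k|^2)^{-1/2}$. This is a convolution of sequences in $\ell^{3/2}$ and $\ell^3$, so it tends to zero. By Gaussianity all higher moments tend to zero, too. Finally, $\EE\norm{\Pi_W(e^{-y}e_k)}^2\to m_\infty$ by the Riemann--Lebesgue lemma and dominated convergence.

\textit{(iii) The noise.} Let $\Pi$ be the Fourier projection onto $Q<|k|\le rQ$. For large $Q$ the sum in the lemma equals $\EE\norm{\Pi\Delta q}^2$. We apply~\eqref{eq:laplace} with $f=d-\theta_\lambda Sd$. Since $\norm{e^{-y}f}_{H^{1/2}}\lesssim1$, we have $\norm{\Pi(e^{-y}f)}\lesssim Q^{-1/2}$.

Put $N=Q^{1/2}$, and let $V$ be the Fourier truncation of $\nabla S^N(d-\theta_\lambda S^Nd)$ to $|n|\le N$. By~\eqref{eq:reg}, $\norm{\nabla q-V}_{H^{1/4}}\lesssim N^{-1/4}$. Then~\eqref{eq:product} with $\delta=\frac1{16}$ gives
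\[
\norm{\Pi(\nabla y\cdot(\nabla q-V))}\lesssim Q^{1/16}N^{-1/4}=Q^{-1/16}.
\]
It remains to compute $\EE\norm{\Pi(\nabla y\cdot V)}^2$. The field $V$ depends only on $y_N$. For $|k|>Q>2N$ and $|n|\le N$, the coefficients $\hat y_{k-n}$ are independent of $y_N$, and they are uncorrelated for different $n$. Hence
\[
\EE\norm{\Pi(\nabla y\cdot V)}^2=\sum_{|n|\le N}\ \EE\sum_{Q<|k|\le rQ}c_{k-n}\,|(k-n)\cdot\hat V_n|^2 .
\]
Uniformly in $|n|\le N$, Riemann sums give
\[
\sum_{Q<|k|\le rQ}c_{k-n}(k-n)(k-n)^\top\to\frac{4\pi\sigma^2\varkappa^2}{4\pi^2}\int_{1<|\zeta|<r}\frac{\zeta\zeta^\top}{|\zeta|^4}\,d\zeta=\sigma^2\varkappa^2\log r\cdot I .
\]
As $\EE\norm V^2\to\EE\norm{\nabla q}^2$ uniformly in $\lambda$, the claim follows.
\end{proof}

\begin{theorem}[Overhead for the Mat\'ern Problem]\label{thm:matern}
For the periodic single-level problem of this section, as $\lambda\to0$,
\[
\Lambda_0^2\sim\frac{\Theta}{4m_\infty}\log\frac1\lambda,\qquad
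\Lambda^2\sim\frac{\Theta}{16m_\infty}\log^2\frac1\lambda,\qquad
\frac{\Lambda^2}{\Lambda_0^2}\sim\frac14\log\kappa .
\]
In particular, the harmonic batches of Theorem~\ref{thm:harmonic} attain the optimal constant $\Lambda^2$ up to a factor $1+o(1)$.
\end{theorem}

\begin{proof}
We have $\log\kappa=\log(1/\lambda)+\mathcal O(1)$. By Theorem~\ref{thm:harmonic}, it suffices to prove the upper bound on $\Lambda_0$ and the lower bound on $\Lambda$.

\textit{(i)} Split $\Lambda_0^2=\sum_k\EE|\hat\xi_k|^2/(\lambda+m_k)$ into dyadic shells and apply Lemma~\ref{lem:spectrum}. Any fixed set of modes contributes $\mathcal O(1)$. For $|k|\le\lambda^{-1/4}$ we drop $\lambda$ from the denominator, which gives at most $(\Theta/m_\infty+o(1))\log\lambda^{-1/4}$. For $|k|>\lambda^{-1/4}$ we drop $m_k$, which gives a geometric series of size $\mathcal O(1)$.

\textit{(ii)} Fix $r\in(1,2]$ and put $Q_i=r^iQ_0$. Choose $Q_0$ so large that $r^{-1}\le|k|^4m_k/m_\infty\le r$ for $|k|>Q_0$, and that the sums in Lemma~\ref{lem:spectrum} are at least $r^{-1}\Theta\log r$ for $Q\ge Q_0$ and small $\lambda$.

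Let $x_i=r^2m_\infty Q_i^{-4}$, and let $n$ be the largest index with $x_n\ge\lambda r/(r-1)$. Then $2\lambda\le x_n=\mathcal O(\lambda)$. For $1\le i\le n$ and $Q_i<|k|\le Q_{i+1}$ we have $\lambda+m_k\le x_i$.

Take an admissible sequence, and define $F_j$ by~\eqref{eq:F} with $b=x_0$. The contribution of shell $i$ to
\[
\tn{P_j(H)}^2=\sum_k(\lambda+m_k)\,P_j(\lambda+m_k)^2\,\EE|\hat\xi_k|^2
\]
is at least
\[
r^{-2}m_\infty Q_{i+1}^{-8}\,\Theta\,F_j(x_i)\log r=r^{-14}\frac{\Theta}{m_\infty}x_i^2F_j(x_i)\log r\ge r^{-22}\frac{\Theta}{4m_\infty}\int_{x_i}^{x_{i-1}}xF_j\,dx .
\]
The last step uses $x_{i-1}=r^4x_i$ and the monotonicity of $F_j$. Sum over $1\le i\le n$. Since $P_j(\lambda)\to0$, Lemma~\ref{lem:length} applies with $x_*=\lambda$ and $a=x_n$. It gives
\[
\Lambda\ge r^{-11}\Big(\frac{\Theta}{4m_\infty}\Big)^{1/2}\Big(\frac12\log\frac1\lambda-\mathcal O(1)\Big).
\]
Let $\lambda\to0$ and then $r\to1$.
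\end{proof}

\section{Outlook and Conclusion}

For large budgets, the MLSGD knapsack problem in the form of Problem~\ref{prob:knapsack} reduces to finding a shortest gradient descent path. Against a single optimal MLMC estimate, the worst-case loss is a factor $\frac14\log\kappa+\mathcal O(1)$. A constant step already achieves this bound when the batches grow harmonically towards the end of the run. By Theorem~\ref{thm:lower}, removing the logarithm in the worst case requires a change to the iteration or its output, such as averaging or preconditioning.

Apart from Theorem~\ref{thm:lower}(ii), the error statements take $T\to\infty$ for a fixed problem. Our schedules use at least of order $\kappa\log T$ steps, so they do not describe the short runs with $\lambda=10^{-8}$ in~\cite{bs}. We have not tested them numerically. Active control constraints, memory limits, a finest level that varies during the run, and the regime $\beta\le\gamma$ remain open. It would also be useful to compute $\Lambda/\Lambda_0$ for the Dirichlet problem with a finite element hierarchy, where the separation of levels may reduce the overhead found in Theorem~\ref{thm:matern}.

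\end{document}
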